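# Nonlocal Stability of Stochastic Source Seeking with Forward and Angular Velocity Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Song, You and Krstic proved that their stochastic source seeker converges locally in a quadratic field with elliptical level sets when the bias forward velocity $V_c$ is small. They left the case of large $V_c$ open. We treat the same controller for all positive gains and all $V_c$ above an explicit lower threshold. The field may be any $C^1$ function that tends to $-\infty$ and whose gradient has bounded local oscillation and is large enough outside a bounded set. If the perturbation is fast and the washout filter is not initialized too high, the vehicle approaches an explicit residual set from every initial position and heading, and stays near it for an exponentially long time. For elliptical fields, the threshold and, when $V_c\ge0$, the residual radius are sharp up to terms that vanish with the sensor offset. Under further conditions on the gains and the field, we obtain a mean error of order $\sqrt{V_c}$ for random initial states, an infinite-horizon result for bounded gradients, and convergence to the known elliptical equilibria from almost every admissible state.

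## 1 Introduction

In *source seeking*, a vehicle has to find the maximizer of an unknown scalar field from readings taken along its own path. We consider one nonholonomic vehicle in a plane that does not know its position.

*Extremum seeking* was applied to this problem by tuning the forward velocity [2], the angular velocity [3], or both [4]. Liu and Krstic [5] replaced the periodic perturbation by colored noise, using their averaging theory [6]. Lin, Song, You and Krstic [1] then regulated both velocities stochastically. Their main theorem concerns quadratic fields with elliptical level sets. It assumes that $V_c$ lies in a bounded interval $(V_c^l,V_c^u)$ and that the initial state is close to an equilibrium of the average system. Its conclusion holds up to an unspecified time $T(\varepsilon)\to\infty$, where $\varepsilon\to0$ is the time scale of the noise. For elliptical fields under large $V_c$, and for non-quadratic fields, [1] gives simulations only.

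In this work we leave the controller of [1] unchanged and prove the following.

1. Theorem 1 removes the upper bound on $V_c$, the quadratic form of the field, and all restrictions on the initial position and heading. It gives convergence to a residual set over a horizon $\mathrm e^{\kappa/\varepsilon}$. It requires a field that is steep enough far from the source, a lower bound on $V_c$, and an upper bound on the initial filter state. Proposition 1 shows that neither bound can be dropped.
2. The worst-case error grows linearly in $V_c$. Theorem 2 shows that, for $C^2$ fields, a large enough steering gain and an initial state with a density, the time-averaged gradient is only $O(\sqrt{V_c})$.
3. For fields with bounded gradient and a fast enough filter, Theorem 3 covers every initial state and the infinite horizon at a fixed small $\varepsilon$.
4. For elliptical fields, a fast enough filter and an explicit gain condition, Theorem 4 gives the conclusion of [1] from almost every admissible initial state.

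Nonlocal results exist for other schemes. Semi-global extremum seeking goes back to [7], and [8] treats a unicycle in a general field with a Lie bracket law. Torque-controlled vehicles are studied in [9] and, for radial fields, in [10]. The closest recent work is that of Yang, Dong and Zhou [11], who excite both velocities periodically. They prove semi-global convergence in general fields when the bias is zero. For a positive bias, their stability theorem is local and assumes a radial field. We know of no earlier nonlocal stability theorem for the controller of [1].

Several of our tools are known. Gradient structure of the average dynamics is used in [9, 11]. Exponentially long residence times are classical [12], and appear for another extremum seeking scheme in [13]. The proof of Theorem 2 combines auxiliary functions for time averages [14] with a volume argument in the spirit of Ruelle [15] and Rantzer [16]. The main new ingredients are a barrier for the mean forward velocity and a Lyapunov function that is the minimum of a smoothed signal and the filter state.

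Section 2 recalls the model and the controller. Section 3 contains the stability results, and Section 4 examines their sharpness. The averaging lemmas and Theorem 3 are proved in the appendices.

## 2 Problem Description and Control Scheme

### 2.1 Problem Description

We identify the plane with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. The vehicle center $r$, the heading $\theta$ and the sensor reading $J$ satisfy
$$\dot r=v\mathrm e^{j\theta},\qquad \dot\theta=\psi,\qquad J=S(r,\theta):=f(r+R\mathrm e^{j\theta}),$$
where $R>0$ is the sensor offset.

**Assumption 1.** The field $f$ is $C^1$, and $f(r)\to-\infty$ as $|r|\to\infty$. There is $\omega>0$ such that $|\nabla f(r)-\nabla f(r')|\le\omega$ whenever $|r-r'|\le R$.

### 2.2 Control Scheme

The control law of [1] is
$$v=V_c+b\xi,\qquad \psi=a\dot\eta+c\xi\sin\eta,\qquad \xi=J-w,\qquad \dot w=h\xi,$$
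with $a,b,c,h>0$ and $V_c\in\mathbb R$. As in [1, 6], $\eta(t)=\chi(t/\varepsilon)$, where $\mathrm d\chi=-\chi\,\mathrm dt+g\,\mathrm dW$, $g>0$, $W$ is a standard Brownian motion, and $\chi(0)$ is fixed. The invariant law of $\chi$ is $\mu=N(0,g^2/2)$.

Put $\hat\theta=\theta-a\eta$ and $x=(r,\hat\theta,w)\in\mathbb C\times\mathbb S^1\times\mathbb R$. The closed loop is $\dot x=X(x,\eta)$, where
$$X(x,y)=\big((V_c+b\xi)\mathrm e^{j(\hat\theta+ay)},\ c\xi\sin y,\ h\xi\big),\qquad \xi=S(r,\hat\theta+ay)-w. \tag{1}$$

**Definition 1.** An estimate holds *for an exponentially long time* if there are $\kappa>0$ and events $\Omega_\varepsilon$ with the following properties.

- $\mathbb P(\Omega_\varepsilon)\ge1-\mathrm e^{-\kappa/\varepsilon}$ for all small $\varepsilon$.
- Almost surely, $\Omega_\varepsilon$ occurs for all sufficiently small $\varepsilon$.
- For small $\varepsilon$, on $\Omega_\varepsilon$, the solution exists and satisfies the estimate on $[0,\mathrm e^{\kappa/\varepsilon}]$.

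This implies both modes of convergence used in [1].

## 3 Stability Analysis

We first derive two differential inequalities for the average system. We then treat general fields, and finally elliptical ones.

### 3.1 Average System for General Level Sets

Define
$$I=\int\cos(ay)\,\mu(\mathrm dy)=\mathrm e^{-a^2g^2/4},\qquad K=\int\sin(ay)\sin y\,\mu(\mathrm dy)=I\mathrm e^{-g^2/4}\sinh\frac{ag^2}2,$$
$$\sigma=\frac{(1-I^2)^2}2,\qquad \sigma_\perp=\frac{1-I^4}2,\qquad A=bR\sigma,\qquad B=bR\sigma_\perp,\qquad k=cRK,$$
$$\Lambda=\frac{ag^2I}{2K},\qquad d=(1+\Lambda)R\omega,\qquad \Delta=\frac{3bd}{I},\qquad H=\frac{hR\sigma}{I^2}.$$
Let $u=\mathrm e^{j\hat\theta}$ and $n=ju$. Under $\mu$, the vector $\mathrm e^{j(\hat\theta+ay)}$ has mean $Iu$. Its covariance matrix $\Sigma$ has eigenvalue $\sigma$ along $u$ and eigenvalue $\sigma_\perp$ along $n$, and $0<\sigma\le\sigma_\perp\le1/2$.

Set $F=\int S(r,\hat\theta+ay)\,\mu(\mathrm dy)$ and $\bar\xi=F-w$. Averaging (1) gives the vector field $\bar X$:
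$$
\begin{aligned}
\dot r&=I(V_c+b\bar\xi)u+b\int S(r,\hat\theta+ay)\big(\mathrm e^{j(\hat\theta+ay)}-Iu\big)\,\mu(\mathrm dy),\\
\dot{\hat\theta}&=c\int S(r,\hat\theta+ay)\sin y\,\mu(\mathrm dy),\qquad \dot w=h\bar\xi .
\end{aligned}\tag{2}
$$
We denote solutions of (2) by $\bar x$.

The next three lemmas connect (1) and (2), and are proved in Appendix A. Given $\beta\in(0,1)$ and $\varepsilon\le\beta$, divide $[0,\infty)$ into *blocks* of length $\varepsilon\lfloor\beta/\varepsilon\rfloor\in[\beta/2,\beta]$. A block is *good* if the mean of $\phi(\eta(t))$ over it is within $\beta$ of $\int\phi\,\mathrm d\mu$ for every 1-Lipschitz $\phi$ with $|\phi|\le1$.

**Lemma 1.** *For each $\beta$ there is $\kappa>0$ such that:*

*(i) the events $\Omega_\varepsilon=\{$all blocks meeting $[0,2\mathrm e^{\kappa/\varepsilon}]$ are good$\}$ have the first two properties of Definition 1;*

*(ii) for each small $\varepsilon$, the bad blocks almost surely have upper density at most $\mathrm e^{-\kappa/\varepsilon}$.*

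**Lemma 2.** *Let a vector field $X(x,y)$ be bounded and Lipschitz for $y\in\mathbb R$ and $x$ within distance 1 of a set $\mathcal S$. For all $T,\delta>0$, the following holds if $\beta$ is small enough. If every block meeting $[t_0,t_0+T]$ is good, and the average solution with $\bar x(t_0)=x(t_0)$ stays in $\mathcal S$ on this interval, then $x$ exists there and $|x-\bar x|\le\delta$.*

For the field (1), every compact $\mathcal S$ qualifies. We call a compact set a *trap* if it is forward invariant for (2) and the time-one map of (2) sends it into its interior.

**Lemma 3.** *Suppose that $\bar x(0)=x(0)$ and that $\bar x(T_0)$ is an interior point of a trap $\mathcal T$. Let $\delta>0$. Then, for an exponentially long time, $|x(t)-\bar x(t)|\le\delta$ if $t\le T_0$, and $\operatorname{dist}(x(t),\mathcal T)\le\delta$ if $t\ge T_0$.*

We now introduce a smoothed signal for which the average steering law is an exact gradient ascent:
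$$\Phi(r,\hat\theta)=f(r)+\frac IK\int\sin y\int_0^{ay}\big[S(r,\hat\theta+s)-f(r)\big]\,\mathrm ds\,\mu(\mathrm dy).$$
This function is $C^1$. We also set
$$G=\nabla_r\Phi,\qquad p=r+RIu,\qquad z=V_c+b(\Phi+d-w).$$
Here $p$ is the mean sensor position, and $z$ approximates the mean forward velocity $V_c+b\bar\xi$.

**Lemma 4.** *Under Assumption 1,*
$$|\Phi-f(p)|\le d,\qquad |G-\nabla f(r)|\le\Lambda\omega,\qquad z-2bd\le V_c+b\bar\xi\le z. \tag{3}$$
*Along solutions of (2),*
$$\dot\Phi\ge Iz\langle G,u\rangle+A|G|^2-3bd|G|, \tag{4}$$
$$h(z-V_c-2bd)\le b\dot w\le h(z-V_c). \tag{5}$$

**Proof.** Write
$$S(r,\theta)=f(r)+R\langle\nabla f(r),\mathrm e^{j\theta}\rangle+S_1(r,\theta),\qquad |S_1|\le R\omega. \tag{6}$$
We have
$$\int\sin y\int_0^{ay}\mathrm e^{js}\,\mathrm ds\,\mu(\mathrm dy)=K,\qquad \frac IK\int|ay\sin y|\,\mu(\mathrm dy)\le\Lambda.$$
Hence $\Phi$ is within $\Lambda R\omega$ of $f(r)+RI\langle\nabla f(r),u\rangle$. Both $F$ and $f(p)$ are within $R\omega$ of the same number. This proves the first and third parts of (3), and therefore (5). Differentiating $\Phi$ under the integral gives the second part of (3).

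Since $\int\sin y\,\mu(\mathrm dy)=0$, the steering equation in (2) reads $\dot{\hat\theta}=(cK/I)\,\partial_{\hat\theta}\Phi$. Thus $\dot\Phi\ge\langle G,\dot r\rangle$.

By (6) and the Cauchy–Schwarz inequality, the integral in the equation for $\dot r$ is within $R\omega$ of $R\Sigma\nabla f(r)$. It is therefore within $d$ of $R\Sigma G$, and
$$\dot\Phi\ge I(V_c+b\bar\xi)\langle G,u\rangle+A|G|^2-bd|G|.$$
The third part of (3) now gives (4). ∎

### 3.2 Stability for General Level Sets

Define
$$V_*=\begin{cases}\Delta-H,&\Delta\le2H,\\ \Delta^2/(4H),&\Delta>2H,\end{cases}\qquad \bar V=\max\{V_c,-2V_c\},\qquad \Gamma=\frac{I\bar V+7bd}{A}.$$

**Assumption 2.** The bias satisfies $V_c>V_*$, and the set $\{|\nabla f|\le\Gamma\}$ is bounded.

Let $\ell$ be the minimum of $f$ on that set. The *residual set* is
$$\mathcal R=\big\{r:\operatorname{dist}(r,\{f\ge\ell-2d\})\le R\big\}.$$
It depends on neither $c$ nor $h$.

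Put $z_0=\max\{0,\Delta-2V_c\}$. We call a state *admissible* if $V_c+b(F-w)>-z_0$. Since $V_c+z_0>0$, every state with $w\le F$ is admissible. In particular, the admissible states form an open set containing all equilibria of (2). For any position and heading, it suffices to take $w(0)$ no larger than the smallest reading during one turn on the spot.

**Theorem 1.** *Let $a,g,b,c,h,R>0$, and let Assumptions 1 and 2 hold. For every admissible $x(0)$ and every $\delta>0$ there are $C_0$ and $T_0$, independent of $\varepsilon$, such that for an exponentially long time*
$$\operatorname{dist}(r(t),\mathcal R)\le\delta+C_0\mathbf 1_{\{t<T_0\}}. \tag{7}$$

For any $\gamma>0$, the right side of (7) is at most $\delta+C_0\mathrm e^{\gamma T_0}\mathrm e^{-\gamma t}$, which is the form of estimate used in [1]. The exponent $\kappa$ and the required smallness of $\varepsilon$ depend on $x(0)$ and $\delta$.

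**Proof.** *Step 1: a barrier.* At $z=-z_0$, inequalities (4) and (5) give
$$\dot z\ge b\big[A|G|^2-I(z_0+\Delta)|G|\big]+h(V_c+z_0)\ge\frac h{4H}\big[4H(V_c+z_0)-(z_0+\Delta)^2\big]=:c_0. \tag{8}$$
We check that $c_0>0$. If $V_c\le\Delta/2$, the last bracket equals $4(\Delta-V_c)(V_c+H-\Delta)$. This is positive because $V_c>V_*\ge\Delta-H$. If $V_c>\Delta/2$, the bracket equals $4HV_c-\Delta^2$. This exceeds $2H\Delta-\Delta^2\ge0$ when $\Delta\le2H$, and it is positive by $V_c>V_*$ when $\Delta>2H$.

Hence $\{z\ge-z_0\}$ is forward invariant for (2). By (3), it contains every admissible state.

*Step 2: a Lyapunov function.* Fix $\delta_1\in(0,1]$ and let $\lambda_1=\ell-d-\delta_1$. Choose $\lambda_0<\min\{\Phi(x(0)),w(0),\lambda_1\}$. By compactness and the definition of $\ell$, there is $\zeta>0$ such that
$$A|\nabla f|\ge A\Gamma+2\zeta\quad\text{on }\{\lambda_0-d\le f\le\ell-\delta_1\}. \tag{9}$$
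Define
$$U=\min\{\Phi,\ w+d+\zeta/b\}.$$
Consider a state with $z\ge-z_0$ and $\lambda_0\le U\le\lambda_1$.

If the second term attains the minimum, then $z\ge V_c+2bd+\zeta$. By (5), $\dot w\ge h\zeta/b$.

If the first term attains the minimum, then $-z_0\le z\le V_c+2bd+\zeta$. Since $z_0\le\bar V+\Delta$, we get
$$I|z|\le I\bar V+3bd+\zeta.$$
By (3), the point $p$ lies in the set in (9), and $|G-\nabla f(p)|\le d/R$. Since $Ad/R\le bd$, it follows that
$$A|G|\ge I\bar V+6bd+2\zeta.$$
Then (4) gives $\dot\Phi\ge\zeta|G|\ge2\zeta^2/A$.

At such a state, both one-sided derivatives of $U$ along (2) are therefore at least $c_1=\min\{h\zeta/b,\,2\zeta^2/A\}$.

*Step 3: traps.* For $\lambda\in[\lambda_0,\lambda_1]$, let $\mathcal T_\lambda=\{z\ge-z_0,\ U\ge\lambda\}$. On this set $f(p)\ge\lambda-d$, which bounds $r$. The two defining inequalities then bound $w$ from above and below. So $\mathcal T_\lambda$ is compact, and by Steps 1 and 2 it is a trap.

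The average solution starts in $\mathcal T_{\lambda_0}$. At time $T_0=1+(\lambda_1-\lambda_0)/c_1$ it is in the interior of $\mathcal T_{\lambda_1}$. On $\mathcal T_{\lambda_1}$ we have $f(p)\ge\ell-2d-\delta_1$ and $|r-p|\le R$. The superlevel sets of $f$ are compact, so this gives $\operatorname{dist}(r,\mathcal R)\le\delta/2$ if $\delta_1$ is small. Lemma 3 completes the proof. ∎

**Corollary 1.** *Suppose that $f\in C^2$ has maximizer $r^*$, and that the eigenvalues of $-\nabla^2f$ lie in $[2q_-,2q_+]$ everywhere, with $q_->0$. Take $\omega=2q_+R$. Then Theorem 1 holds for every $V_c>V_*$, and $\mathcal R$ lies in the disc about $r^*$ of radius*
$$\bar r=\frac{I\bar V}{2Aq_-}+\frac{9(1+\Lambda)q_+}{\sigma q_-}R. \tag{10}$$

**Proof.** Strong concavity gives
$$q_-|r-r^*|^2\le f(r^*)-f(r)\le|\nabla f(r)|^2/(4q_-).$$
Hence both assumptions hold, and $\mathcal R$ lies in the disc of radius $\Gamma/(2q_-)+\sqrt{2d/q_-}+R$. With $m=(1+\Lambda)q_+/q_-\ge1$, this radius equals $I\bar V/(2Aq_-)+(7m/\sigma+2\sqrt m+1)R$. It is at most $\bar r$ because $\sigma\le1/2$. ∎

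Corollary 1 covers elliptical fields with arbitrarily large $V_c$. For fields with bounded gradient, we can also remove the finite horizon and the admissibility condition; see Section 3.4.

### 3.3 Accuracy under Large $V_c$

The radius (10) is linear in $V_c$, and Section 4 shows that this is the true worst case. Typical initial states do better on average. When $k>bI$, define
$$Y=\frac{h+(b+cR)d/R}{k-bI},\qquad M=\frac{2(h+bIY)}{bA},\qquad \Gamma_1=\Lambda\omega+\sqrt{M(V_c+2bd)}.$$
The constant $M$ does not depend on $V_c$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $f\in C^2$, $k>bI$ and $V_c\ge\max\{\Delta/2,\Delta^2/(2H)\}$. Let $x(0)$ be independent of the noise and have a bounded density whose support is a compact set of admissible states. For every $\delta>0$ there are $C,\kappa>0$ such that, for all small $\varepsilon$ and all $T\ge1$, with probability at least $1-\mathrm e^{-\kappa/\varepsilon}-C\mathrm e^{-\kappa T}$,*
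$$\frac1m\int_0^m|\nabla f(r(t))|\,\mathrm dt\le\Gamma_1+\delta\quad\text{for all integers }m\in[T,\mathrm e^{\kappa/\varepsilon}]. \tag{11}$$

**Proof.** Here $z_0=0$. In the proof of Theorem 1, choose $\lambda_0$ to suit the whole support of $x(0)$. By (8) and compactness, there is $z_1>0$ such that $z\ge z_1$ on the support and $\dot z>0$ on $\mathcal T_{\lambda_0}\cap\{z\le z_1\}$. Thus $\mathcal T=\mathcal T_{\lambda_0}\cap\{z\ge z_1\}$ is a trap containing the support.

Young's inequality gives $3b^2d|G|\le\frac{bA}2|G|^2+\frac{h\Delta^2}{2H}$, and the last term is at most $hV_c$. So (4) and (5) imply that, along (2) in $\mathcal T$,
$$\frac{\mathrm d}{\mathrm dt}\log z\ge bI\langle G,u\rangle+\frac{bA}2\frac{|G|^2}z-h. \tag{12}$$

With $\theta=\hat\theta+ay$ and $r_s=r+R\mathrm e^{j\theta}$, the divergence of (1) is
$$D(x,y)=b\langle\nabla f(r_s),\mathrm e^{j\theta}\rangle+cR\sin y\,\langle\nabla f(r_s),j\mathrm e^{j\theta}\rangle-h.$$
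We have $|\nabla f(r_s)-G|\le d/R$ and $\int j\mathrm e^{j\theta}\sin y\,\mu(\mathrm dy)=-Ku$. The average $\bar D$ of $D$ therefore satisfies
$$\bar D\ge-(k-bI)\big(\langle G,u\rangle+Y\big).$$
Using this to eliminate $\langle G,u\rangle$ from (12), we obtain
$$\frac{|G|^2}z\le M+\frac2{bA}\Big(\frac{bI}{k-bI}\bar D+\frac{\mathrm d}{\mathrm dt}\log z\Big).$$

Let $\alpha=\sqrt{(V_c+2bd)/M}$. We have $|G|\le\alpha|G|^2/(2z)+z/(2\alpha)$, and (5) gives $z\le V_c+2bd+b\dot w/h$. Together with (3), these yield
$$|\nabla f(r)|\le\Gamma_1+c_2\bar D+\dot\Psi,\qquad c_2=\frac{\alpha I}{A(k-bI)},\qquad \Psi=\frac{\alpha\log z}{bA}+\frac{bw}{2\alpha h}. \tag{13}$$

Append to (1) one more state with derivative $D(x,\eta)$. Since $f\in C^2$, Lemma 2 applies to the extended system with $\mathcal S=\mathcal T\times\mathbb R$. Apply it on successive unit intervals and integrate (13). The functions $\nabla f$ and $\Psi$ are uniformly continuous near $\mathcal T$. So, for small $\beta$, the following holds on $\Omega_\varepsilon$ simultaneously for all $x(0)\in\mathcal T$ and all integers $m\le\mathrm e^{\kappa/\varepsilon}$: the state $x(m)$ lies in $\mathcal T$, and
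$$\int_0^m|\nabla f(r)|\,\mathrm dt\le m\Big(\Gamma_1+\frac\delta2\Big)+c_2\int_0^mD(x,\eta)\,\mathrm dt+2\max_{\mathcal T}|\Psi|.$$

Fix a noise path in $\Omega_\varepsilon$. The map $x(0)\mapsto x(m)$ is $C^1$ and injective, and it sends $\mathcal T$ into $\mathcal T$. By Liouville's formula,
$$\int_{\mathcal T}\exp\Big(\int_0^mD\,\mathrm dt\Big)\,\mathrm dx(0)\le\operatorname{vol}\mathcal T.$$
The density of $x(0)$ is bounded. By Markov's inequality, the conditional probability that (11) fails at $m$ is at most $C'\mathrm e^{-m\delta/(2c_2)}$, where $C'$ does not depend on $m$, $\varepsilon$ or the path. Summing over $m\ge T$ and reducing $\kappa$ completes the proof. ∎

For the fields of Corollary 1, $|r-r^*|\le|\nabla f(r)|/(2q_-)$, so the mean distance to the source is $O(\sqrt{V_c})$. This order cannot be improved. For the circular field $f=f^*-q|r-r^*|^2$, [1, Section 3.3] gives a locally attracting revolution whose radius is asymptotic to $\sqrt{IV_c/(2kq)}$ as $V_c\to\infty$.

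### 3.4 Stability on the Infinite Horizon

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that*
$$|\nabla f|\le L,\qquad \liminf_{|r|\to\infty}|\nabla f(r)|>\Gamma,\qquad h>b(L+\Lambda\omega).$$
*For every $\delta>0$ there are $\kappa,\varepsilon_0>0$ such that, for each fixed $\varepsilon<\varepsilon_0$ and every initial state, the solution exists for all time and almost surely*
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbf 1_{\{\operatorname{dist}(r(s),\mathcal R)>\delta\}}\,\mathrm ds\le\mathrm e^{-\kappa/\varepsilon}.$$

**Proof.** See Appendix B.

For example, Theorem 3 applies to $f=-(1+q_xr_1^2+q_yr_2^2)^{1/2}$, where $r=r_1+jr_2$ and $q_x,q_y>0$, if $R$ and $|V_c|/R$ are small and $h$ is large.

### 3.5 Stability for Elliptical Level Sets

We now take the field of [1], with the source at the origin:
$$f(r)=f^*-\tfrac12\langle r,Qr\rangle,\qquad Q=\operatorname{diag}(2q_x,2q_y),\qquad q_x=q_r+2q_p,\quad q_y=q_r-2q_p. \tag{14}$$
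Here $q_x,q_y>0$. We write $q_-$ for the smaller and $q_+$ for the larger of them, and take $\omega=2q_+R$. In this field,
$$S(r,\theta)=f(r)-R\langle Qr,\mathrm e^{j\theta}\rangle-R^2(q_r+2q_p\cos2\theta).$$
To evaluate (2), we use the Gaussian integrals
$$\int\cos2ay\,(\cos ay-I)\,\mathrm d\mu=\sigma I(1+I^2)^2,\qquad \int\sin2ay\,\sin ay\,\mathrm d\mu=\sigma_\perp I(1+I^4),$$
$$\int\sin2ay\,\sin y\,\mathrm d\mu=2I^3K\cosh\frac{ag^2}2.$$
Define a closed curve $r_0(\hat\theta)$ and a constant $\varpi$ by
$$Qr_0=\frac{IV_c}Au-2q_pRI\big[(1+I^2)^2\cos(2\hat\theta)\,u-(1+I^4)\sin(2\hat\theta)\,n\big],$$
$$\varpi=4cq_pR^2I^3K\Big(\cosh\frac{ag^2}2-\cosh\frac{a^2g^2}2\Big).$$
Let $Z=Q(r_0-r)=Z_uu+Z_nn$. Since $1+I^4=2I^2\cosh(a^2g^2/2)$, system (2) becomes
$$\dot r=(bI\bar\xi+AZ_u)u+BZ_nn,\qquad \dot{\hat\theta}=kZ_n+\varpi\sin2\hat\theta,\qquad \dot w=h\bar\xi. \tag{15}$$

Suppose that $q_p\ne0$ and $a\ne1$, as in [1]. Then $\varpi\ne0$, and (15) has four equilibria, given by $Z=0$, $\bar\xi=0$ and $\sin2\hat\theta=0$. They are the equilibria of [1] in Cartesian coordinates. Let $\theta_*=0$ if $q_p(a-1)>0$, and $\theta_*=\pi/2$ otherwise.

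**Theorem 4.** *Consider (14) with $q_p\ne0$ and $a\ne1$. Suppose that, for all $\hat\theta$,*
$$\Big(1+\frac kB\langle r_0',n\rangle\Big)^2+\frac{k^2}{AB}\langle r_0',u\rangle^2<4. \tag{16}$$
*There is $h_0$ such that for each $h\ge h_0$ there is $\gamma_0>0$ with the following property. For Lebesgue almost every admissible $x(0)$ there are $r_\infty\in\{\pm r_0(\theta_*)\}$ and $C_0$ such that, for every $\delta>0$,*
$$|r(t)-r_\infty|\le C_0\mathrm e^{-\gamma_0t}+\delta$$
*holds for an exponentially long time.*

**Proof.** For large $h$ we have $V_c>V_*$. By the proofs of Theorem 1 and Corollary 1, every average solution with an admissible initial state is bounded and eventually stays in $\{|r|\le\bar r+1\}$. The radius $\bar r$ does not depend on $h$. The equilibria are admissible, so they satisfy $|r|\le\bar r$.

Put $s=\dot{\hat\theta}/k$ and
$$\mathcal L_0=\frac12\langle Z,Q^{-1}Z\rangle+\frac{B\varpi}{2k^2}\cos2\hat\theta.$$
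Using (15) and $\varpi\sin2\hat\theta=k(s-Z_n)$, we find
$$\dot{\mathcal L}_0=-AZ_u^2-BZ_n^2-Bs^2+k\langle r_0',u\rangle Z_us+\big(B+k\langle r_0',n\rangle\big)Z_ns-bI\bar\xi Z_u.$$
Completing the squares in $Z_u$ and $Z_n$ shows that (16) makes the quadratic form in $\mathbf y=(Z_u,Z_n,s)$ negative definite. Hence $\dot{\mathcal L}_0\le-c_3|\mathbf y|^2+bI|\bar\xi||\mathbf y|$ for some $c_3>0$.

On $\{|r|\le\bar r+1\}$ we also have $|\dot F|\le c_4(|\mathbf y|+|\bar\xi|)$. Neither $c_3$ nor $c_4$ depends on $h$. Let $\mathcal L=\mathcal L_0+\bar\xi^2/2$. Since $\dot{\bar\xi}=\dot F-h\bar\xi$,
$$\dot{\mathcal L}\le-c_3|\mathbf y|^2+(bI+c_4)|\bar\xi||\mathbf y|-(h-c_4)\bar\xi^2.$$
The right side is negative definite in $(\mathbf y,\bar\xi)$ when $h>c_4+(bI+c_4)^2/(4c_3)$. By LaSalle's principle, every average solution with an admissible initial state then converges to one of the four equilibria.

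Use $(Z,\hat\theta,\bar\xi)$ as coordinates near an equilibrium. The equilibrium is a nondegenerate critical point of $\mathcal L$, and $\dot{\mathcal L}$ is at most a negative multiple of the squared distance to it. So the Hessian $P$ of $\mathcal L$ and the Jacobian $E$ of (15) satisfy $PE+E^{\mathsf T}P<0$.

By the inertia theorem [17], this inequality implies that $E$ is hyperbolic and has as many unstable eigenvalues as $P$ has negative ones. The equilibria with $\varpi\cos2\hat\theta<0$ are therefore sinks, and their positions are $\pm r_0(\theta_*)$. The other two are saddles, whose stable manifolds have measure zero.

Thus almost every such solution converges to a sink at a fixed exponential rate $\gamma_0$. Small sublevel neighborhoods of a sink for $\mathcal L$ are traps, and Lemma 3 completes the proof. ∎

Theorem 4 includes the value of $V_c$ for which $r_0(\theta_*)=0$. This value is excluded in [1], and for it $r_\infty$ is the source itself.

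We comment briefly on (16). For any $V_c$ it holds when $c$ is small. It can also reach the upper limit $V_c^u$ of [1]. Take $a>1$ and $I^2\le3/5$, so that $B\le4A$, and let $R\to0$ with $V_c/R$ fixed. The formula for $V_c^u$ in [1] gives
$$V_c/V_c^u\to\nu:=\frac{kIV_c}{2ABq_-}.$$
Moreover $(k/B)r_0'\to\nu Q_0n$ uniformly, where $Q_0=2q_-Q^{-1}$. Write $\langle Q_0n,n\rangle=1-t$ with $t\in[0,1)$. Since $Q_0^2\le Q_0$, we have $\langle Q_0n,u\rangle^2\le t(1-t)$. If $|\nu|<1$, the limit of the left side of (16) is therefore less than $(2-t)^2+4t(1-t)\le4$. So (16) holds for all small $R$.

## 4 Sharpness of the Conditions

In our notation, the lower limit for the bias in [1] is
$$V_c^l(q_p)=-H-\frac{bR^2\sigma}{I^2}\big[(q_r+2q_p)(1+I^4)-2q_pI^2(1+I^2)^2\big].$$

**Proposition 1.** *Consider the average system for the field (14).*

*(i) For $V_c\ge0$, there is an admissible equilibrium with $|r|\ge IV_c/(2Aq_-)-Rq_+/q_-$.*

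*(ii) If $V_c<\max\{V_c^l(q_p),V_c^l(-q_p)\}$, then $r$ is unbounded for some admissible initial state.*

*(iii) For every choice of the parameters, $r$ is unbounded for some initial state.*

**Proof.** For (i), evaluate $r_0$ at a heading along the major axis, and use $4|q_p|\le q_+$.

For (ii) and (iii), consider the invariant plane $\{r\in\mathbb R,\ \hat\theta=0\}$ of (15). With $\rho=r-r_0(0)$, the dynamics there are
$$\dot\rho=bI\bar\xi-2Aq_x\rho,\qquad \dot w=h\bar\xi,\qquad\text{and}\qquad \partial_rF=-2q_x(r+RI).$$
The divergence of this planar system is $\tau-2bIq_x\rho$, where $\tau=(h/H)(V_c^l(q_p)-V_c)$. There is one equilibrium, and its Jacobian has trace $\tau$ and determinant $2hAq_x$. If $r$ is bounded along a solution, then so is $w$.

For (ii), after exchanging the axes if necessary, we may assume $\tau>0$. The equilibrium is then a repeller. Multiply the vector field by $\exp[-(bI/A)(\rho-bIw/h)]$. The new divergence is $\tau$ times this positive factor, so Dulac's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem, every nonconstant solution is unbounded in forward time. Those starting near the equilibrium are admissible.

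For (iii), differentiation gives
$$\ddot\rho=(\tau-2bIq_x\rho)\dot\rho-2hAq_x\rho.$$
On the region $\rho\le-1-2|\tau|/(bIq_x)$, $\dot\rho\le-2hA/(bI)$, we have $\ddot\rho\le-hAq_x|\rho|$. The region is therefore forward invariant, and $\rho$ is unbounded along every solution in it. It contains the initial state if $\rho(0)$ is sufficiently negative and $w(0)$ is sufficiently large. ∎

By Lemmas 1 and 2, the stochastic system follows these solutions on every compact interval of their existence as $\varepsilon\to0$. This has three consequences. By (i), the first term of (10) is exact for $V_c\ge0$. By (ii), the threshold $V_*$ cannot be lowered by more than $O(bq_+R^2)$ when $\Delta\le2H$, with $a$ and $g$ fixed. By (iii), Theorem 1 is false without a restriction on the initial filter state.

## 5 Conclusion

For admissible filter states and fast perturbations, the source seeker of [1] approaches an explicit residual set from every position and heading. This holds for the fields of Assumptions 1 and 2 and for every $V_c>V_*$, which includes elliptical fields under large bias. Under additional conditions, we obtained a square-root law for the mean error, an infinite-horizon estimate, and convergence to the elliptical equilibria from almost every admissible state. The constants multiplying $d$ are conservative. Nonlocal stability for $V_c$ between $V_c^l$ and $V_*$, and the exact motion inside the residual set under large $V_c$, remain open.

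## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Write $\chi(t)=\chi^\circ(t)+Z_0\mathrm e^{-t}$, where $\chi^\circ$ is stationary and $Z_0$ is Gaussian. Let $N=\lfloor\beta/\varepsilon\rfloor$, and define
$$D_{N,i}=\sup_\phi\Big|\frac1N\int_{iN}^{(i+1)N}\phi(\chi^\circ)\,\mathrm dt-\int\phi\,\mathrm d\mu\Big|,$$
where $\phi$ ranges over the 1-Lipschitz functions with $|\phi|\le1$. By the ergodic theorem, the occupation measures of $\chi^\circ$ converge weakly to $\mu$ almost surely. Hence $\mathbb ED_{N,i}=\mathbb ED_{N,0}\to0$.

As a function of the path in $L^2[iN,(i+1)N]$, the variable $D_{N,i}$ is $N^{-1/2}$-Lipschitz. The covariance operator of the path has kernel $\frac{g^2}2\mathrm e^{-|t-t'|}$, so its norm is at most $g^2$. The Gaussian concentration inequality [18] gives
$$\mathbb P(D_{N,i}>\mathbb ED_{N,i}+s)\le\mathrm e^{-Ns^2/(2g^2)},\qquad s>0.$$
So there is $\kappa_1>0$ with $\mathbb P(D_{N,i}>\beta/2)\le\mathrm e^{-3\kappa_1N}$ for all $i$ and all large $N$.

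Replacing $\chi^\circ$ by $\chi$ changes $D_{N,i}$ by at most $|Z_0|\mathrm e^{-iN}/N$. For large $N$, the probability that one of the first $\lfloor\mathrm e^{\kappa_1N}\rfloor$ blocks is bad is therefore at most $\mathrm e^{-\kappa_1N}$. This event depends on $\varepsilon$ only through $N$. The Borel–Cantelli lemma gives (i) with $\kappa=\kappa_1\beta/4$. Birkhoff's theorem for the stationary ergodic sequence $(D_{N,i})_i$ gives (ii). ∎

**Proof of Lemma 2.** On each complete block, freeze $\bar x$ at the left endpoint. Goodness shows that the integral of $X(\bar x,\eta)-\bar X(\bar x)$ over the block has norm at most $C\beta$ times the length of the block. At most two incomplete blocks occur, and they contribute at most $C\beta$. Hence
$$\sup_{t_0\le t\le t_0+T}\Big|\int_{t_0}^t\big[X(\bar x,\eta)-\bar X(\bar x)\big]\,\mathrm ds\Big|\le C(1+T)\beta.$$
Gronwall's inequality gives $|x-\bar x|\le C(1+T)\beta\mathrm e^{CT}$ as long as $|x-\bar x|\le1$. Choose $\beta$ so that this bound is less than $\min\{\delta,1\}$. ∎

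**Proof of Lemma 3.** The point $\bar x(T_0)$ and the time-one image of $\mathcal T$ have positive distance from the complement of $\mathcal T$. Reduce $\delta$ below that distance. On the event $\Omega_\varepsilon$ of Lemma 1, apply Lemma 2 first on $[0,T_0]$, and then on each interval $[T_0+m,T_0+m+1]$ with $\mathcal S=\mathcal T$. By induction $x(T_0+m)\in\mathcal T$, and the stated bounds hold between these times. ∎

## Appendix B: Proof of Theorem 3

Let $\xi_0=f(r)-w$ and $\alpha=\langle\nabla f(r),\mathrm e^{j\theta}\rangle$. Then
$$\dot\xi_0=V_c\alpha-(h-b\alpha)\xi,\qquad |\alpha|\le L,\qquad |\xi-\xi_0|\le RL.$$
Whatever the value of $\eta$, the quantity $|\xi_0|$ decreases at rate at least 1 outside
$$\mathcal S=\Big\{|\xi_0|\le RL+\frac{|V_c|L+1}{h-bL}\Big\}.$$
Hence solutions of both (1) and (2) exist for all time, enter $\mathcal S$, and stay there. Within distance 1 of $\mathcal S$, the field $X$ is bounded and Lipschitz and $z$ is bounded. The function $\Phi$ is globally Lipschitz.

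By (3), $|G|\le L+\Lambda\omega$. At $z=-z_0-s$ with $s\ge0$, the calculation (8) gives
$$\dot z\ge c_0+s(h-bI|G|)\ge c_0.$$
So average solutions in $\mathcal S$ reach $\{z\ge-z_0\}$ within a uniformly bounded time.

The assumption at infinity allows $\lambda_0=-\infty$ in (9). The resulting function $U$ is Lipschitz, so it loses only a bounded amount during that time. Afterwards it increases at rate at least $c_1$ until it reaches $\lambda_1$, and it never falls below $\lambda_1$ again. Thus there is $T\ge1$ such that
$$U(\bar x(t))\ge\min\{U(\bar x(0))+2,\lambda_1\}\qquad\text{for all }\bar x(0)\in\mathcal S,\ t\ge T.$$

Discard the finitely many integers $m$ with $x(mT)\notin\mathcal S$. Call $m$ *good* if all blocks meeting $[mT,(m+2)T]$ are good. For small $\beta$ and good $m$, Lemma 2 gives
$$U(x(t))\ge\min\{U(x(mT))+1,\lambda_1-\delta_1\},\qquad t\in[(m+1)T,(m+2)T]. \tag{17}$$
Each bad block affects at most four values of $m$. By Lemma 1(ii), the bad integers almost surely have upper density at most $C\mathrm e^{-\kappa/\varepsilon}$. Here and below, the constants do not depend on $\varepsilon$ or on the initial state.

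Put $E_m=(\lambda_1-\delta_1-U(x(mT)))^+$. We have $E_{m+1}\le E_m+C_1$ for every $m$, and $E_{m+1}\le(E_m-1)^+$ for good $m$. Each good $m$ with $E_{m+1}>0$ thus lowers this nonnegative sequence by at least 1. Up to any index, the number of such $m$ is at most the first term of the sequence plus $C_1$ times the number of bad integers.

It follows that, outside a set of upper density at most $C_2\mathrm e^{-\kappa/\varepsilon}$, the integer $m$ is good and $E_m=0$. For these $m$, (17) and (3) give $f(p)\ge\ell-2d-2\delta_1$ on $[(m+1)T,(m+2)T]$. If $\delta_1$ is small, this implies $\operatorname{dist}(r,\mathcal R)\le\delta$. Reducing $\kappa$ and $\varepsilon_0$ absorbs $C_2$. ∎
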